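# Sigmoid Chains: A Short Proof that Probabilistically Normalized Networks are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistically normalized network (PNN) models a conditional density as the normalized partial derivative of a sigmoid network with positive weights. The main theorem of Li and Kluger (2022) states that PNNs approximate every differentiable conditional density on a box. In this paper, we give a short, self-contained proof that needs no auxiliary lemma. By the chain rule, the derivative of a chain of nested sigmoids is nearly a product kernel, so an explicit sum of chains has a derivative that is nearly a mollification of the target. The approximation is uniform in the response and the conditioning variables together, and the target need only be continuous.

## 1. Introduction

A basic question about a density estimator is which densities it can approximate. For the Neural Inverse Transform Sampler (NITS) of Li and Kluger (2022), two features of the model keep the usual approximation theorems from giving the answer. The density is a *derivative* of a network, so approximating function values is not enough. And all weights are *positive*, so one cannot build a bump by subtracting sigmoids.

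The original argument has three stages. It imports a lemma of Huang et al. (2018) to approximate the cumulative distribution function (cdf). It then enlarges the interval to control the normalizing constant. Finally, it passes to densities through difference quotients.

The last stage has a gap: the step size must be small in terms of the network, while the network is chosen in terms of the step size. Convergence of cdfs alone cannot suffice. The cdfs $x+\sin(2\pi kx)/(4\pi k)$ on $[0,1]$ converge uniformly, but their densities do not. The argument also leaves out the conditioning variable.

We approximate the density directly, in all variables at once, and need none of the three stages.

**Our Contributions** We prove the theorem (Theorem 1) by writing down a sequence of networks, differentiating it, and taking one limit. The whole proof is Appendix A.1. The universality of the autoregressive model follows (Corollary 1). As a complement, which the proof does not use, we determine the least depth for which the theorem holds (Proposition 1).

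## 2. Positive Networks and Their Densities

Fix $A<B$ and $d\ge1$, and let $Q=[A,B]^d$. We write points of $Q$ as $z=(z_1,\dots,z_d)=(x,y)$, where $x=z_1$ is the response and $y$ collects the conditioning variables.

**The Network** Let $\sigma(t)=1/(1+e^{-t})$, applied coordinatewise to vectors. With $L$ hidden layers, the network of Li and Kluger is

$$
a_0=z,\qquad a_\ell=\sigma(W_\ell a_{\ell-1}+b_\ell)\quad(1\le \ell\le L),\qquad F_\theta(z)=\beta^Ta_L .
$$

The biases are arbitrary. All entries of $W_\ell$ and $\beta$ are strictly positive, including those that act on $y$, and the entries of $\beta$ sum to one. These are exactly the weights produced by their exponential and softmax parameterizations. There are no skip connections.

**The Density** The PNN with bounds $[A,B]$ has conditional density

$$
\nu_\theta(x|y)=\frac{\partial_xF_\theta(x,y)}{F_\theta(B,y)-F_\theta(A,y)} \tag{1}
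$$

for $x\in[A,B]$, and zero for other $x$. Multiplying $F_\theta$ by a positive constant does not change (1). We may therefore ignore the requirement that $\beta$ sum to one.

**The Activation** The derivative $\sigma'$ is a probability density on $\mathbb R$. Since $(\log\sigma')'=1-2\sigma$ lies in $(-1,1)$, it satisfies

$$
e^{-|h|}\,\sigma'(t)\le\sigma'(t+h)\le e^{|h|}\,\sigma'(t)\qquad\text{for all }t,h\in\mathbb R. \tag{2}
$$

## 3. Sigmoid Chains

### 3.1 The Derivative of a Chain is a Kernel

The idea is visible when $d=2$. For large $n$, consider

$$
u(x,y)=\sigma\Big(n\big(\sigma(y)-c_2\big)+\tfrac1n\,\sigma\big(n(x-c_1)\big)\Big).
$$

This function increases in both variables, yet its derivative

$$
\partial_xu=\sigma'\big(n(x-c_1)\big)\;\sigma'\big(n(\sigma(y)-c_2)+O(1/n)\big)
$$

is a bump in both. The chain rule supplies the multiplication that the architecture lacks. In dimension $d$ we nest $d$ sigmoids and feed in one coordinate per layer. We then place one chain at each point of a fine grid. The single inequality (2) absorbs both the $O(1/n)$ term and the grid error.

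### 3.2 PNNs are Universal

**Theorem 1.** *(Conditional densities) Let $\nu:Q\to[0,\infty)$ be continuous, with $\int_A^B\nu(x|y)\,dx=1$ for every $y$. For every $\epsilon>0$ there is a PNN with bounds $[A,B]$ and $d$ hidden layers such that*

$$
|\nu_\theta(x|y)-\nu(x|y)|<\epsilon\qquad\text{for all }(x,y)\in Q .
$$

This is Theorem 1 of Li and Kluger, who allow any width and depth, with differentiability relaxed to continuity. One set of weights serves all $y$, and the bounds are not enlarged. If the weights may instead depend on $y$, as they do when a weight model supplies them, then the case $d=1$ applies to each $\nu(\cdot|y)$ and uses one hidden layer.

Multiplying conditionals gives their Corollary 1, with no regularity assumption on the target.

**Corollary 1.** *(Joint densities) For every probability density $\mu$ on $Q$ and every $\epsilon>0$, there are PNNs with parameters $\theta_1,\dots,\theta_d$ such that*

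$$
\Big\|\prod_{i=1}^d\nu_{\theta_i}(z_i|z_{<i})-\mu(z)\Big\|_{L^1(Q)}<\epsilon .
$$

### 3.3 The Least Depth is Two

The original argument uses only networks with one hidden layer. No proof confined to those networks can give Theorem 1 for $d\ge2$.

**Proposition 1.** *(Depth) Let $d\ge2$. Theorem 1 remains true with two hidden layers in place of $d$. It is false with one hidden layer, even for smooth $\nu$.*

## 4. Related Work

Earlier results can be grouped by what they approximate.

**Approximating Monotone Functions** Daniels and Velikova (2010) approximate continuous monotone functions of $d$ variables by positive sigmoid networks with $d$ hidden layers. Mikulincer and Reichman (2022) obtain constant depth with threshold units. Huang et al. (2018) approximate cdfs by mixtures of sigmoids and deduce convergence in distribution for their flows. These results do not control derivatives. Chilinski and Silva (2020) and Song et al. (2026) also model conditional cdfs by monotone networks, but allow weights of either sign on the conditioning variables.

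**Approximating Densities** Mollifying a function and discretizing the convolution is a classical method (Cheney and Light, 2000), and it is the one we use. T. Nguyen et al. (2020, Theorem 2(a)) show by this method that finite location-scale mixtures of a continuous density approximate any continuous density uniformly on compact sets. The case $d=1$ of Theorem 1 follows from their result after extending and rescaling the target, so that case is not new. There our argument is the classical one, with their discretization lemma replaced by (2).

For conditional densities, Norets (2010) and H. Nguyen et al. (2021) prove approximation by mixtures of experts, in Kullback–Leibler divergence and in $L^p$ respectively. Gilboa et al. (2021) prove universality for sums of products of univariate monotone networks. In all three models, multiplication is part of the architecture.

What we add is the use of the chain rule to realize a product kernel inside a positive network. We have not found this construction elsewhere, nor another complete proof of Theorem 1 for $d\ge2$.

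Two smaller devices are borrowed. Carrying inputs forward through spare units is standard for deep networks (e.g. Kidger and Lyons, 2020). The completion of the square in Appendix A.3 is the known correspondence between softmax and Gaussian gates (H. Nguyen et al., 2021, Lemma 1).

## 5. Conclusion

We proved that PNNs are universal by exhibiting networks whose derivatives agree with mollifications of the target, up to a factor tending to one. The proof uses the chain rule, one inequality for $\sigma'$, and dominated convergence. Like the original theorem, it concerns expressiveness only: the networks are wide, and we make no claim about training them.

## A. Proofs

### A.1 PNNs Approximate Conditional Densities

*Proof.* (Theorem 1) Let $p_i=\sigma^{\circ(i-1)}(z_i)$ be the $i$-th input after $i-1$ applications of $\sigma$, so that $p_1=x$. The map $z\mapsto p$ is a homeomorphism of $Q$ onto a box. Define $g(p)=\nu(x|y)$ on that box, and extend $g$ to a nonnegative, continuous, compactly supported function on $\mathbb R^d$. (For instance, set $g(s)=g(\bar s)\max(0,1-|s-\bar s|)$, where $\bar s$ is the point of the box nearest to $s$.)

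**The network.** For each $c$ in the grid $n^{-2}\mathbb Z^d$, let $\gamma_c$ be the integral of $g$ over the cell $c+[0,n^{-2})^d$. Keep only the finitely many $c$ with $\gamma_c>0$, and set

$$
u_0^c=0,\qquad u_i^c=\sigma\Big(n(p_i-c_i)+\tfrac1n\,u_{i-1}^c\Big),\qquad F_n=n^{2d-2}\sum_c\gamma_c\,u_d^c .
$$

Then $F_n$ is a network with $d$ hidden layers and nonnegative weights. Layer $i$ consists of the units $u_i^c$, together with the units $\sigma^{\circ i}(z_j)$ for $j>i$, which carry the unused inputs forward.

**Its derivative.** Among the $p_i$, only $p_1$ depends on $x$. The chain rule gives

$$
\partial_xF_n=n^d\sum_c\gamma_c\prod_{i=1}^d\sigma'\Big(n(p_i-c_i)+\tfrac1n\,u_{i-1}^c\Big).
$$

For every $s$ in the cell of $c$, the $i$-th argument of $\sigma'$ is within $2/n$ of $n(p_i-s_i)$. Write $K(t)=\prod_i\sigma'(t_i)$. By (2), we have $e^{-2d/n}g_n(p)\le\partial_xF_n\le e^{2d/n}g_n(p)$, where

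$$
g_n(p)=n^d\int g(s)\,K\big(n(p-s)\big)\,ds=\int g(p-t/n)\,K(t)\,dt .
$$

**The limit.** Let $\omega$ be the modulus of continuity of $g$, which is bounded and tends to $0$ at $0$. Since $K$ is a probability density, dominated convergence gives

$$
\sup_p|g_n(p)-g(p)|\le\int\omega(|t|/n)\,K(t)\,dt\longrightarrow0. \tag{3}
$$

Hence $\partial_xF_n\to\nu$ uniformly on $Q$.

Now replace the zero weights of $F_n$ by positive numbers so small that $\partial_xF_n$ changes by at most $1/n$ on $Q$. This is possible because the derivative is jointly continuous in the weights and the input, and $Q$ is compact. The numerator of (1) still tends uniformly to $\nu$. The denominator is its integral over $x\in[A,B]$, so it tends uniformly to $1$. The quotient therefore tends uniformly to $\nu$. ∎

### A.2 Autoregressive PNNs Approximate Joint Densities

*Proof.* (Corollary 1) We may assume that $\mu$ is continuous and strictly positive: approximate it in $L^1(Q)$ by a nonnegative continuous function, add a small constant, and renormalize. Its marginals are then continuous and positive, so each conditional $\mu(z_i|z_{<i})$ is continuous. By Theorem 1, each conditional is a uniform limit of PNN densities. The conditionals are bounded, so the products of these PNN densities converge to $\mu$ uniformly on $Q$, and hence in $L^1(Q)$. ∎

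### A.3 Two Hidden Layers are Sufficient and Necessary

*Proof.* (Proposition 1) **Two layers suffice.** Put $q=\sigma(y)$. Choose a continuous $g\ge0$, compactly supported in $\mathbb R\times(0,1)^{d-1}$, with $g(x,q)=\nu(x|y)$ on $Q$. Estimate (3) holds for any probability density $K$, and we take $K(t)=\sigma'(t_1)e^{-\pi(t_2^2+\dots+t_d^2)}$. For fixed $n$, the integrand $g(s)K(n(p-s))$ is uniformly continuous in $(p,s)$ and compactly supported in $s$, so its Riemann sums converge uniformly in $p$. Thus $\nu$ is a uniform limit of finite sums

$$
G(x,y)=\sum_j\gamma_j\,\sigma'\big(n(x-\xi_j)\big)\,e^{-\pi n^2|q-\eta_j|^2},\qquad \gamma_j>0,\quad \eta_j\in(0,1)^{d-1}.
$$

It is therefore also a uniform limit of their normalizations $G/\int_A^BG\,dx$.

Fix such a $G$. For $\delta>0$, the network

$$
F_\delta=\sum_j\gamma_j\,\sigma\Big(\delta\,\sigma\big(n(x-\xi_j)\big)+\pi n^2\big(2\eta_j\cdot q-|\eta_j|^2\big)+\log\delta\Big)
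$$

has two hidden layers and nonnegative weights. As $\delta\to0$, we have $\delta^{-1}\sigma'(s+\log\delta)=e^s/(1+\delta e^s)^2\to e^s$ uniformly for bounded $s$. Hence, uniformly on $Q$,

$$
\delta^{-2}\,\partial_xF_\delta\longrightarrow n\,e^{\pi n^2|q|^2}\,G>0 .
$$

Factors that do not depend on $x$ cancel in (1), so the density of $F_\delta$ tends uniformly to the normalization of $G$. For each fixed $\delta$, the zero weights can be made positive with an arbitrarily small change in the density, by continuity as in A.1.

**One layer does not suffice.** By choosing a target that ignores the extra variables and then fixing their values, we may assume $d=2$. By an increasing affine change of variables, we may assume $Q=[-3,3]^2$. Let

$$
S=\{(x,y)\in Q:\ |4x-y|\le\tfrac12\}.
$$

Along a line of negative slope, $4x-y$ changes at rate at least $1$ per unit length. Such a line therefore has length at most $1$ in $S$. If it contains a point $(x,y)\in S$, then it has length at least $2$ in $Q$. Indeed $|x|\le7/8$, so we can follow the line for a distance $2$ without leaving $Q$, downward if $y\ge0$ and upward otherwise.

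With one hidden layer, $\partial_xF_\theta$ is a sum of positive functions, each constant along a family of parallel lines of negative slope. Fubini's theorem, applied to each term, gives

$$
\iint_S\partial_xF_\theta\le\frac12\iint_Q\partial_xF_\theta .
$$

So for some $y$, the density $\nu_\theta(\cdot|y)$ gives mass at most $1/2$ to the slice $S_y=[\frac y4-\frac18,\frac y4+\frac18]$.

Now let $\nu(x|y)=\frac34\psi(x-\frac y4)+\frac14\chi(x)$, where $\psi$ and $\chi$ are smooth densities with supports $[-\frac18,\frac18]$ and $[-3,3]$. For every $y$, this target gives $S_y$ mass at least $3/4$. Since $S_y$ has length $1/4$, every PNN with one hidden layer satisfies $\sup_Q|\nu_\theta-\nu|\ge1$. ∎
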